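# Locating a Moving Target with 20 Questions at the Rate of a Stationary One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-adaptive 20 questions search for a target moving in the $d$-dimensional unit cube, with answers observed through a measurement-dependent channel of capacity $C$. For a stationary target, the best resolution decays exponentially in the number $n$ of queries, at rate $C/d$. For a target of unknown velocity the known rate is $C/(2d)$, which cannot be improved if the velocity must also be estimated. We show that this loss disappears when the task is to locate the target. At any designated time, such as the end of the search, the optimal rate is $C/d$. This holds for unknown constant velocity and for unknown polynomial motion of any fixed degree. For almost every designated time and measurement-independent noise, even the second-order term equals that of a stationary target. At integer times, every rate below $C/d$ is attained in polynomial time.

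**Keywords:** moving target, measurement-dependent noise, resolution, interference alignment, second-order asymptotics

## 1. Introduction

In the game of 20 questions, a questioner tries to identify a secret by putting yes-or-no queries to an oracle. Rényi [1] and Ulam [2] asked what can be done when some answers are false. In the estimation version [3], the secret is the location of a target, and each query asks whether the target lies in a chosen region. Kaspi, Shayevitz and Javidi [4] let the noise depend on the size of that region.

A procedure is non-adaptive if all its queries are chosen before any answer is received. With $n$ such queries and vanishing error probability, a stationary target in $[0,1]^d$ can be found to resolution $e^{-nC/d+o(n)}$, and no better [4], [5]. Here $C$ is the capacity of the measurement-dependent channel.

For a target with unknown constant velocity, the work on this model [4], [6], [7], [8] concludes that the exponent is halved. The explanation is that the questioner must learn both a position and a velocity. These papers require an estimate of the velocity or of the whole trajectory. To intercept a target, however, one needs only its location at one moment. It is natural to expect the same loss, because each answer concerns a different moment, and the velocity is what relates one moment to another.

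In this paper we show that the target can be located at the full stationary rate, without learning how it moves.

### 1.1 Main Contributions

We let each coordinate of the motion be an unknown polynomial of degree at most $k$ with bounded speed. Constant velocity is the case $k=1$.

- The optimal resolution decay rate for the location at any designated time is $C/d$, for every $k$. For $r\le k+1$ designated times it is $C/(rd)$. A strong converse holds (Theorem 1).
- For almost every designated time, the log-resolution is determined to within $O(\sqrt n)$. Under measurement-independent noise, its $\sqrt n$ term is exactly that of a stationary target (Theorem 2).
- At integer times, every rate below $C/d$ is achieved by a polynomial-time procedure (Theorem 3).

### 1.2 Comparison with Most Related Works

Our starting point is the paper of Zhou and Hero [6], whose motion model we extend. They obtain the rate $C/(2d)$ for the trajectory of a slow target, refining [4, Theorem 3]. Piecewise constant velocities and multiple targets are treated in [7], [8]. To our knowledge, no rate above $C/(2d)$ was known for locating a target of unknown velocity. Our results agree with the earlier converses, and show that their factor of two is the cost of asking for a second location.

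Recovering one value of a polynomial from partial information about other values is also the repair problem for Reed–Solomon codes. We borrow from it the idea of dividing the value at $t$ by $t-\tau$, where $\tau$ is the wanted point. Guruswami and Wootters [9] use this over extension fields. Con and Tamo [10, Section 3.1], the closest precedent for our method, use it over prime fields. They approach the cut-set bound for degree one and most evaluation sets, with a fixed number of helpers that each send many noiseless bits. For higher degrees they use specially chosen points. In our problem the points are prescribed consecutive integers, each supplies one noisy bit, and the values are real and folded by reflections.

Confining unwanted variables to a small part of the observation is the principle of interference alignment [11]. Its dependence on Diophantine properties is familiar from [12]. Our information-density bounds follow standard finite blocklength arguments [13].

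## 2. Problem Formulation

### Notation

We write $[n]=\{1,\dots,n\}$, and $\|z\|_{\mathbb Z}$ for the distance from $z$ to the nearest integer. The standard Gaussian cdf is $\Phi$, and logarithms are natural. Implied constants may depend on the fixed model parameters and, in Theorems 1 and 2, on the error probability $\varepsilon$.

### 2.1 System Model

Fix integers $d,k\ge1$ and a maximal speed $0<v_+<1/(2k)$. Let $\mathcal U$ be the set of real polynomials $u$ of degree at most $k$ with
$$u(0)\in[0,1],\qquad |u(t)-u(t-1)|\le v_+\quad(t\in[n]).$$
The target has an unknown motion $\mathbf u=(u_1,\dots,u_d)\in\mathcal U^d$ and is reflected at the walls of the cube. Its location at time $t$ is
$$\mathbf l(t)=\big(\Lambda(u_1(t)),\dots,\Lambda(u_d(t))\big),\qquad \Lambda(z)=\min_{j\in\mathbb Z}|z-2j|.$$
For $k=1$ this is the constant-velocity model of [6], [7].

At time $t\in[n]$, the questioner presents a measurable set $\mathcal A_t\subseteq[0,1]^d$. The correct answer is $X_t=\mathbf 1\{\mathbf l(t)\in\mathcal A_t\}$.

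### 2.2 The Measurement-Dependent Channel

The questioner observes $Y_t$ in a finite alphabet. Given the queries and the correct answers, the $Y_t$ are independent with laws $W_{|\mathcal A_t|}(\cdot|X_t)$, where $|\mathcal A_t|$ is Lebesgue measure. We assume that each $W_a(y|x)$ is Lipschitz in $a\in[0,1]$. This includes the measurement-dependent binary symmetric channel of [6]. The noise is *measurement-independent* if $W_a$ does not depend on $a$.

### 2.3 Definition of the Fundamental Limit

**Definition 1.** Let $\mathcal S\subset[0,2n]$ be a finite set of designated times, known in advance. An $(n,\mathcal S,\delta,\varepsilon)$-non-adaptive procedure consists of queries $\mathcal A_1,\dots,\mathcal A_n$ and an estimator mapping $Y^n$ to $(\hat{\mathbf l}_\tau)_{\tau\in\mathcal S}$. Both may depend on an independent random seed. The excess-resolution probability must satisfy
$$\sup_{\mathbf u\in\mathcal U^d}\Pr\Big\{\max_{\tau\in\mathcal S}\|\hat{\mathbf l}_\tau-\mathbf l(\tau)\|_\infty>\delta\Big\}\le\varepsilon .$$
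The infimum of achievable $\delta$ is denoted by $\delta^*(n,\mathcal S,\varepsilon)$.

The choices $\mathcal S=\{n\}$, $\{n+1\}$ and $\{0\}$ ask where the target is, where it will be next, and where it started. Random queries are allowed as in [4]. For any given prior on $\mathbf u$, some fixed seed does at least as well as the average, so deterministic queries suffice for that prior.

## 3. Main Results and Discussions

### 3.1 Preliminaries

For $a\in[0,1]$, let $X\sim\mathrm{Bern}(a)$ be sent through $W_a$, and let $P_Y^a$ be the law of the output $Y$. Define
$$\imath_a(x;y)=\log\frac{W_a(y|x)}{P_Y^a(y)},\qquad C=\max_{a\in[0,1]}\mathbb E[\imath_a(X;Y)].$$
We assume $C>0$. Fix a maximizer $p\in(0,1)$, and put $\imath=\imath_p$ and $\mathrm V=\mathrm{Var}[\imath(X;Y)]$.

### 3.2 The Optimal Resolution Decay Rate

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $1\le r\le k+1$. Uniformly over sets $\mathcal S\subset[0,2n]$ of $r$ times at mutual distance at least one,*
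$$nC-O\Big(\frac{n(\log\log n)^2}{\log n}\Big)\le-rd\log\delta^*(n,\mathcal S,\varepsilon)\le nC+O(\sqrt n).$$
*In particular, $\delta^*(n,\{\tau\},\varepsilon)=e^{-nC/d+o(n)}$ for every $\tau\in[0,2n]$.*

Since $\varepsilon$ is arbitrary, there is a phase transition. The minimal excess-resolution probability tends to zero at rates below $C/(rd)$ and to one at rates above it. The case $r=k+1$ shows that a method which recovers the whole trajectory needs, asymptotically, at least $k+1$ times as many queries as ours. All our achievability results also apply to the vanishing speeds considered in [6].

### 3.3 Second-Order Asymptotics

**Theorem 2.** *For Lebesgue-almost every $\alpha\in[0,1)$ and every $\varepsilon\in(0,1)$, uniformly over $\tau\in(\alpha+\mathbb Z)\cap[0,2n]$ as $n\to\infty$,*
$$nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)-O(n^{1/3}\log^4n)\le-d\log\delta^*(n,\{\tau\},\varepsilon)\le nC+O(\sqrt n).$$
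*If the noise is measurement-independent and $\mathrm V>0$, then*
$$-d\log\delta^*(n,\{\tau\},\varepsilon)=nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)+O(n^{1/3}\log^4n).$$

In the second case, both displayed terms are the same as for a target known to be at rest.

### 3.4 Polynomial-Time Search

**Theorem 3.** *Fix $0<R<C/d$. For every integer $\tau\in[0,2n]$ there is an $(n,\{\tau\},e^{-nR},O(1/n))$-non-adaptive procedure in which generating the queries, testing membership in them and computing the estimate take polynomial time.*

The constants and the degree of the polynomial depend on $R$. Drawing a $\mathrm{Bern}(p)$ bit and comparing two likelihoods each count as one step. Low-complexity search was posed as a problem in [6]; Theorem 3 addresses it for the present criterion.

### 3.5 The Searching Procedure and a Non-Asymptotic Bound

Fix $\tau$ and write $\lambda_t=1/(t-\tau)$. Polynomial division gives
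$$\lambda_tu(t)=\lambda_tu(\tau)+q(t),\qquad\deg q<k.\tag{1}$$
Ignore reflections for a moment. Suppose that for $m$ consecutive times the queries are gratings that read only $\eta\lambda_tu(t)$ modulo one, to precision about $1/m$. However large the frequency $\eta$ is, $q$ then affects the answers only through $k$ phases, which can be described with $O(\log m)$ nats. The rest of the information in the $m$ answers concerns $u(\tau)$. We will show that it is not redundant, provided the $\lambda_t$ satisfy no approximate relation with small integer coefficients.

**Definition 2.** An $(N,m,\Gamma)$-*schedule* for $\tau$ is a family of at most $2N/m$ disjoint integer intervals in $[n]$, called blocks. Each block has at most $m$ elements, and together they have $N$. All their elements satisfy $|t-\tau|\ge2$. Moreover,
$$\Big|\sum_{t\in I}c_t\lambda_t\Big|\ge e^{-\Gamma|I|}\tag{2}$$
for every interval $I$ inside a block and every nonzero $c\in\mathbb Z^I$ with $\|c\|_\infty\le m$.

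Given a schedule and numbers $0<\delta\le\Delta\le2$, set
$$G=n^6,\qquad Q=6m,\qquad M=\lceil Q(2n)^{k+1}/\delta\rceil .$$

**Queries.** For each block $\mathcal B$, draw $\eta_{\mathcal B}$ independently and uniformly from $[0,M/Q]$. For $t\in\mathcal B$, give $z\in[0,1]$ the *label*
$$\phi_t(z)=\big(\lfloor Gz\rfloor,\ \lfloor Q\eta_{\mathcal B}\lambda_tz\rfloor\bmod Q\big).$$
For each $t$ and each $d$-tuple of labels, draw an independent $\mathrm{Bern}(p)$ bit $\chi_t(\cdot)$. Ask
$$\mathcal A_t=\{\mathbf z:\chi_t(\phi_t(z_1),\dots,\phi_t(z_d))=1\}.$$

**Estimator.** The estimator is given a cube $\mathcal D$ of side $\Delta$ containing $\mathbf l(\tau)$. The queries do not depend on $\mathcal D$.

For $u\in\mathcal U$, write $\Lambda(u(t))=\sigma_tu(t)+2j_t$, where $\sigma_t\in\{\pm1\}$ and $j_t\in\mathbb Z$ describe the affine piece of $\Lambda$ on $[\lfloor u(t)\rfloor,\lfloor u(t)\rfloor+1]$. The *itinerary* of $u$ is $(\sigma_t,j_t,\lfloor G\Lambda(u(t))\rfloor)_{t\in[n]}$.

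A *guess* $\omega$ consists of the itinerary $(\sigma'_t,j'_t,g'_t)_t$ of some member of $\mathcal U$ and a number $s_\omega\in M^{-1}\mathbb Z$ with $|s_\omega|\le n^{k+1}$. A *word* of $\omega$ is a sequence of labels which, on each block $\mathcal B$, has the form
$$\Big(g'_t,\ \big\lfloor Q\big(\eta_{\mathcal B}\lambda_t(\sigma'_ts+2j'_t)+\sigma'_t\psi(t)\big)\big\rfloor\bmod Q\Big).\tag{3}$$
Here $s\in[s_\omega,s_\omega+1/M]$ and $\psi$ is a real polynomial of degree less than $k$. Both may depend on the block.

A *hypothesis* is a $d$-tuple of guesses whose estimate $(\Lambda(s_{\omega_i}))_{i\in[d]}$ lies within $1/M$ of $\mathcal D$ in the maximum norm. Its words are the $d$-tuples of words of its guesses. The estimator finds a hypothesis and a word $w$ of it maximizing $\prod_tW_p(Y_t|\chi_t(w_t))$. It returns the estimate of that hypothesis.

**Theorem 4.** *There is a constant $K$, depending only on $d,k,v_+$ and the channel, with the following property. Suppose $m\ge K$, $\Gamma\ge\log n$ and $N\ge K\Gamma m\log m$. Put*
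$$\gamma=d\log\frac\Delta\delta+K\Big(\frac{N\log m}m+\log n\Big).$$
*Then for every $\mathbf u\in\mathcal U^d$ and every cube $\mathcal D$ of side $\Delta$ containing $\mathbf l(\tau)$,*
$$\Pr\{\|\hat{\mathbf l}_\tau-\mathbf l(\tau)\|_\infty>\delta\}\le\Pr\Big\{\sum_{t=1}^N\imath(X_t;Y_t)<\gamma\Big\}+\frac K{n^2},$$
*where the pairs on the right are i.i.d. with law $\mathrm{Bern}(p)\times W_p$.*

## 4. Proofs

### 4.1 Proof of Theorem 4

Fix $\mathbf u$ and $\mathcal D$, and let $B\le2N/m$ be the number of blocks. All other constants below are independent of $K$, which is chosen last. Since $n\ge m\ge K$, we may assume that $m$ and $n$ are large.

**Step 1: Counting.** We use the fact that $H$ hyperplanes cut $\mathbb R^{k+1}$ into at most $(2H+1)^{k+1}$ faces.

An itinerary is determined by the signs of $u(t)-i/G$ for $t\in[n]$ and integers $|i|\le(n+2)G$. So there are $n^{O(1)}$ itineraries. As $\Lambda$ is an isometry between consecutive integers, the number of hypotheses is at most
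$$n^{O(1)}(M\Delta+3)^d\le n^{O(1)}(\Delta/\delta)^d.\tag{4}$$

Adding an integer polynomial to $\psi$ does not change (3). On a block starting at $t_0$, we may therefore take
$$\psi(t)=\sum_{j<k}\theta_j(t-t_0)^j,\qquad\theta\in[0,1]^k.\tag{5}$$
The argument of the floor in (3) is then an affine function of $(s,\theta)$ whose range has length $m^{O(1)}$. The labels on the block are thus determined by the position of $(s,\theta)$ relative to $m^{O(1)}$ hyperplanes. Hence each hypothesis has at most $m^{O(B)}$ words, whatever the frequencies are.

Lagrange interpolation at $0,\dots,k$ gives $|u_i(\tau)|\le n^{k+1}$. So the true itineraries and the numbers $\lfloor Mu_i(\tau)\rfloor/M$ form a hypothesis. By (1), the true labels are one of its words: in coordinate $i$, take $s=u_i(\tau)$ and $\psi=\eta_{\mathcal B}q$.

**Step 2: Comparing two words.** Each tuple of labels occupies measure at most $1/G$. Thus $|\mathcal A_t|$ has mean $p$ and variance at most $1/G$. By the Lipschitz assumption, replacing every channel by $W_p$ changes the error probability by $O(nG^{-1/2})=O(n^{-2})$. We make this replacement.

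Condition on the frequencies. The pairs $(X_t,Y_t)$ are now i.i.d., and the estimator maximizes the *score* $\sum_t\imath(\chi_t(w_t);Y_t)$. With $X\sim\mathrm{Bern}(p)$, define
$$\kappa=-\log\min\{p,1-p\},\qquad e^{-\beta}=\sum_y\Big(\mathbb E\sqrt{W_p(y|X)}\Big)^2 .$$
Then $\imath\le\kappa$, and $\beta>0$ because $C>0$.

Suppose a word $w$ agrees with the true word at exactly $j$ times. At every other time, $\chi_t(w_t)$ is independent of $(X_t,Y_t)$. Apply Markov's inequality to the exponential of the score, and then to the square root of the likelihood ratio of the two words. This gives
$$\Pr\{\text{score of }w\ge\gamma\}\le e^{\kappa j-\gamma},\qquad\Pr\{\text{score of }w\ge\text{true score}\}\le e^{-\beta(N-j)}.\tag{6}$$

**Step 3: Agreements in one coordinate.** Fix a coordinate with true motion $u$. For a guess $\omega$, put
$$\mu_t=\lambda_t\big(\sigma'_ts_\omega+2j'_t-\Lambda(u(t))\big).$$
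Replacing $s$ by $s_\omega$ changes $\eta_{\mathcal B}\lambda_ts$ by at most $1/(2Q)$. So if (3) equals the true label at $t\in\mathcal B$, then
$$\|\eta_{\mathcal B}\mu_t+\sigma'_t\psi(t)\|_{\mathbb Z}\le2/Q,\tag{7}$$
with $1/(2Q)$ to spare.

For an interval $I$ inside a block, let $J_I(\omega)$ be the maximum over $\psi$ of the number of $t\in I$ satisfying (7). Let $J(\omega)=\sum_{\mathcal B}J_{\mathcal B}(\omega)$. Every word of $\omega$ agrees with the true labels at most $J(\omega)$ times. The summands $J_{\mathcal B}(\omega)$ are independent, and $J_I$ is subadditive when $I$ is split into intervals.

For $h\in[m]$, call $\omega$ *$h$-resonant* if there are an interval $I$ inside a block with $|I|\le h$, and a nonzero $c\in\mathbb Z^I$ with $\|c\|_\infty\le m$, such that
$$\Big|\sum_{t\in I}c_t\mu_t\Big|<Q^{|I|+1}/M .$$
This property does not depend on the random frequencies.

**Lemma 1.** *There are at most $e^{O(\Gamma h)}$ guesses that are $h$-resonant.*

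*Proof.* Fix the itinerary, $I$ and $c$, in one of at most $n^{O(1)}(2m+1)^h$ ways. Then $\sum c_t\mu_t$ is an affine function of $s_\omega$ with slope $\sum c_t\sigma'_t\lambda_t$. By (2), the slope has modulus at least $e^{-\Gamma h}$. This leaves at most $2Q^{h+1}e^{\Gamma h}+1$ values of $s_\omega$. Now use $m\le n\le e^\Gamma$. ∎

**Lemma 2.** *There is a constant $K_1\ge\kappa$ such that, if $\omega$ is not $h$-resonant and $|I|\le h$, then $\mathbb Ee^{\kappa J_I(\omega)}\le m^{K_1}$.*

*Proof.* Rounding each $\theta_j$ in (5) to a multiple of $1/(kQm^k)$ changes $\psi$ by at most $1/Q$ on the block. The rounded polynomials form a fixed set $\Psi$ of size $m^{O(1)}$. After rounding, (7) holds with $3/Q=1/(2m)$ on the right.

The Fejér kernel
$$F(z)=\sum_{|c|<m}\Big(1-\frac{|c|}m\Big)e^{2\pi\mathrm icz}=\frac{\sin^2\pi mz}{m\sin^2\pi z}$$
is nonnegative. It is at least $4m/\pi^2>m/3$ when $\|z\|_{\mathbb Z}\le1/(2m)$. With $a=3e^\kappa/m$, it follows that
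$$e^{\kappa J_I(\omega)}\le\sum_{\psi\in\Psi}\prod_{t\in I}\big(1+aF(\eta_{\mathcal B}\mu_t+\sigma'_t\psi(t))\big).$$
Expand each product as a sum over $c\in\mathbb Z^I$. The term $c=0$ equals $(1+a)^{|I|}\le\exp(3e^\kappa)$. The other coefficients have total modulus at most $(1+am)^{|I|}\le Q^{|I|}$. For each of these terms, non-resonance gives
$$\Big|\mathbb Ee^{2\pi\mathrm i\eta_{\mathcal B}\sum c_t\mu_t}\Big|\le\frac Q{\pi M|\sum c_t\mu_t|}\le Q^{-|I|}.$$
Each product therefore has expectation $O(1)$. ∎

The next lemma applies to every wrong guess, resonant or not. Put $\nu=1-2kv_+>0$ and $\nu_0=\nu/(4k+4)$.

**Lemma 3.** *If $|\Lambda(s_\omega)-\Lambda(u(\tau))|>\delta$, then $\Pr\{J(\omega)>(1-\nu_0)N\}\le e^{-\nu^2N/(8m)}$.*

*Proof.* A *window* is a set of $k+1$ consecutive times inside a block. There are at least $N-kB$ windows. Call a window *clean* if both the true pair $(\sigma_t,j_t)$ and the guessed pair $(\sigma'_t,j'_t)$ are constant on it.

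The values of a member of $\mathcal U$ on a block $\mathcal B$ form at most $k$ monotone runs. Their integer part therefore changes at most $|\mathcal B|v_++k$ times. Each change spoils at most $k$ windows. So the number of clean windows is at least
$$N-kB-2k(Nv_++kB)\ge\nu N-3k^2B\ge3\nu N/4 .$$

On a clean window $\{t,\dots,t+k\}$, identity (1) shows that $\mu$ equals $y\lambda$ plus a polynomial of degree less than $k$, where
$$y=(\sigma's_\omega+2j')-(\sigma u(\tau)+2j).$$
Since $\Lambda$ is even, $2$-periodic and $1$-Lipschitz, $|y|>\delta$. The $k$-th finite difference of $\mu$ on the window is
$$\xi=\frac{(-1)^kk!\,y}{\prod_{i=0}^k(t+i-\tau)},\qquad\text{so}\qquad|\xi|\ge\frac\delta{(2n)^{k+1}}\ge\frac QM .$$

Call the window *blind* if $\|\eta_{\mathcal B}\xi\|_{\mathbb Z}\le2^{k+1}/Q$. If (7) holds throughout the window for some $\psi$, taking the $k$-th difference shows that it is blind. The variable $\eta_{\mathcal B}\xi$ is uniform on an interval of length at least one. So the window is blind with probability at most $2^{k+3}/Q\le\nu/4$.

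The numbers of blind windows in different blocks are independent, and $\sum|\mathcal B|^2\le Nm$. By Hoeffding's inequality, at most $\nu N/2$ clean windows are blind, except with probability $e^{-\nu^2N/(8m)}$. In that case at least $\nu N/4$ windows contain a time at which (7) fails, whatever polynomials are chosen. Each time lies in at most $k+1$ windows, so $J(\omega)\le(1-\nu_0)N$. ∎

**Step 4: Summing over hypotheses.** For a hypothesis $\boldsymbol\omega$, let $J(\boldsymbol\omega)=\min_iJ(\omega_i)$. This bounds the number of agreements of each of its words with the true word. Call $\boldsymbol\omega$ *resonant* if all its guesses are $m$-resonant. Call it *wrong* if its estimate is more than $\delta$ from $\mathbf l(\tau)$.

If an error occurs and the true score is at least $\gamma$, then one of the following events occurs.

1. A word of a non-resonant hypothesis has score at least $\gamma$.
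2. A wrong resonant hypothesis has $J>(1-\nu_0)N$.
3. A resonant hypothesis with $J\le(1-\nu_0)N$ has a word scoring at least the true score.

*Event 1.* For a non-resonant hypothesis, Lemma 2 and independence give $\mathbb Ee^{\kappa J}\le m^{K_1B}$. By (4), (6) and the word count, the event has probability at most
$$n^{O(1)}(\Delta/\delta)^dm^{O(B)}e^{-\gamma}\le n^{-2}.$$

*Event 2.* Define the *depth* of a resonant hypothesis as the least $h$ for which all its guesses are $h$-resonant. By Lemma 1, at most $e^{K_2\Gamma h}$ hypotheses have depth $h$, for a constant $K_2$. We claim that every wrong hypothesis of depth $h$ satisfies
$$\Pr\{J>(1-\nu_0)N\}\le\exp\Big(-\frac{\nu_1Nh}{m\log m}\Big)\tag{8}$$
for a constant $\nu_1>0$.

If $h<32K_1\kappa^{-1}\log m$, this follows from Lemma 3 applied to a wrong coordinate.

Otherwise $h\ge2$, and some guess $\omega_i$ is not $(h-1)$-resonant. Cut each block into at most $L=\lceil m/(h-1)\rceil\le4m/h$ intervals of length at most $h-1$. Subadditivity, Hölder's inequality and Lemma 2 give $\mathbb Ee^{\kappa J_{\mathcal B}(\omega_i)/L}\le m^{K_1}$. Hence
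$$\Pr\{J>N/2\}\le m^{2K_1N/m}e^{-\kappa Nh/(8m)}\le e^{-\kappa Nh/(16m)}.$$
Since $\nu_0<1/2$, this proves (8).

As $N\ge K\Gamma m\log m$, Event 2 has probability at most $\sum_{h\ge1}e^{(K_2-\nu_1K)\Gamma h}\le n^{-2}$.

*Event 3.* There are at most $e^{K_2\Gamma m}$ resonant hypotheses. We have $\Gamma m\le N/K$ and $B\log m\le2N(\log m)/m$. By (6), the event has probability at most
$$e^{K_2\Gamma m}m^{O(B)}e^{-\beta\nu_0N}\le e^{-\beta\nu_0N/2}\le n^{-2}.$$

All three bounds hold once $K$ is large enough. Adding the $O(n^{-2})$ from Step 2 proves Theorem 4. ∎

### 4.2 Existence of Schedules

**Lemma 4.** *Let $1\le h\le m\le n$, let $c\in\mathbb Z^h$ be nonzero with $\|c\|_\infty\le m$, and put $f(z)=\sum_{i=0}^{h-1}c_i/(z+i)$.*

*(a) If $4m^{m+2}\le|z|\le2n$, then $|f(z)|\ge(4n)^{-h}$.*

*(b) There is an absolute constant $K_0$ such that, for almost every $\alpha$ and all $n\ge n_0(\alpha)$, every such $f$ satisfies*
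$$|f(z)|\ge\exp(-K_0h^{3/2}\log^3n)\qquad\text{for all }z\in\mathbb Z-\alpha\text{ with }12h\le|z|\le2n .$$

*Proof.* Let $S_j=\sum_ic_ii^j$, with $0^0=1$. Let $\ell$ be the least $j\ge0$ with $S_j\ne0$. By the Vandermonde determinant, $\ell<h$. For $0<|w|<1/h$,
$$f(1/w)=w^{\ell+1}g(w),\qquad g(w)=\sum_{j\ge\ell}(-1)^jS_jw^{j-\ell},\qquad|g(0)|\ge1 .$$

(a) Since $|S_j|\le m^{j+2}$, we have $|g(1/z)-g(0)|\le2m^{\ell+3}/|z|\le1/2$. Thus $|f(z)|\ge\frac12(2n)^{-h}$.

(b) We first bound $\ell$ by a Chebyshev polynomial argument in the manner of [14]. Suppose $\ell\ge1$, and let $i_0$ be the first index with $c_{i_0}\ne0$. The vector $c$ annihilates polynomials of degree less than $\ell$, so
$$\sum_ic_i\,T_{\ell-1}\big(1+2(i_0+1-i)/h\big)=0 .$$
For $i>i_0$ the argument lies in $[-1,1]$. Therefore
$$\tfrac12(1+2/\sqrt h)^{\ell-1}\le T_{\ell-1}(1+2/h)\le hn,$$
which gives $\ell=O(\sqrt h\log n)$. On the circle $|w|=1/(2h)$ we have $|f(1/w)|\le n$, and hence
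$$|g(w)/g(0)|\le n(2h)^{\ell+1}\le\exp\big(O(\sqrt h\log^2n)\big).$$

We now use the minimum modulus theorem [15, Chapter I, Theorem 11]. It concerns a function $\varphi$ holomorphic on $|w|\le2e\rho$, with $\varphi(0)=1$ and $|\varphi|\le H$. For $0<\zeta<1$, it states that
$$\log|\varphi(w)|\ge-\Big(2+\log\frac{3e}{2\zeta}\Big)\log H$$
on $|w|\le\rho$, outside discs whose radii sum to at most $4\zeta\rho$.

Take $\varphi=g/g(0)$, $\rho=1/(4eh)>1/(12h)$ and $\zeta=(2n+1)^{-h}n^{-5}$. Together with $|z|^{-\ell-1}\ge(2n)^{-h}$, this gives the claimed bound for real $z$ with $12h\le|z|\le2n$, outside a set of measure at most $(2n)^2\cdot8\zeta\rho\le4n^2\zeta$.

Sum over the at most $(2n+1)^h$ vectors $c$ and over $h\le n$. The exceptional $z$ have total measure at most $4n^{-2}$, and so do their negatives modulo one. The Borel–Cantelli lemma completes the proof. ∎

### 4.3 Proof of Theorem 1

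**Achievability.** Split $[n]$ into $r$ intervals of nearly equal length, one for each $\tau\in\mathcal S$. Let $m=\lfloor\log n/(3\log\log n)\rfloor$, so that $4m^{m+2}\le\sqrt n$ for large $n$.

From the interval assigned to $\tau$, remove the times within $\sqrt n$ of $\tau$. Cut the rest into blocks of length $m$, discarding fewer than $2m$ times. By Lemma 4(a), this is an $(N,m,\log4n)$-schedule with $N=n/r-O(\sqrt n)$. It meets the conditions of Theorem 4.

Take $\mathcal D=[0,1]^d$, and choose $\delta$ so that $\gamma=NC-\sqrt{2rN\mathrm V/\varepsilon}$. By Chebyshev's inequality, the error probability at $\tau$ is at most $\varepsilon/(2r)+Kn^{-2}\le\varepsilon/r$. Moreover,
$$-d\log\delta=\frac{nC}r-O\Big(\frac{n(\log\log n)^2}{\log n}\Big).$$
A union bound over $\mathcal S$ gives the lower bound.

**Converse.** Draw the motion as
$$u_i(t)=A_{i0}+A_{i1}t+\sum_{j=2}^kA_{ij}(t/n)^j .$$
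The coefficients are independent, with $A_{i1}$ uniform on $[-v_+/2,v_+/2]$ and the others uniform on $[-1,1]$. For large $n$, either $u_i$ or $-u_i$ lies in $\mathcal U$, and both give the same locations. Given an $(n,\mathcal S,\delta,\varepsilon)$-procedure, fix a seed for which the average error is at most $\varepsilon$. Put $a_t=|\mathcal A_t|$ and $Z_t=\imath_{a_t}(X_t;Y_t)$.

Consider the auxiliary prior in which each $A_{i1}$ is instead uniform on $[-1,1]$. Under it, $(u_i(t),u_i(t'))$ is uniform modulo $2$ for distinct integers $t,t'$. Hence $X_t\sim\mathrm{Bern}(a_t)$, and the $Z_t$ are pairwise independent with means at most $C$. Also
$$Z_t^2\le\log^2P(X_t|Y_t)+\log^2P(X_t),$$
so $\mathbb EZ_t^2\le16e^{-2}<3$.

The actual prior has density at most $(2/v_+)^d$ with respect to the auxiliary one. Chebyshev's inequality therefore gives, under the actual prior,
$$\Pr\Big\{\sum_tZ_t>nC+b\sqrt n\Big\}\le\frac{3(2/v_+)^d}{b^2}\le\frac{1-\varepsilon}2$$
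for a suitable constant $b$.

Let $\Pr'$ be the law under which $Y^n\sim\prod_tP_Y^{a_t}$ independently of the target. A change of measure gives
$$\frac{1-\varepsilon}2\le\Pr\Big\{\text{success},\ \sum_tZ_t\le nC+b\sqrt n\Big\}\le e^{nC+b\sqrt n}\,{\Pr}'\{\text{success}\}.$$

To bound the last probability, condition on $Y^n$ and on the coefficients of degree at least $r$. The other $r$ monomial coefficients of $u_i$ have joint density at most $n^{O(1)}$. They map affinely to $(u_i(\tau))_{\tau\in\mathcal S}$, with a Vandermonde determinant of modulus at least one. Each $u_i(\tau)$ is $O(n)$, so success confines it to a set of measure $O(n\delta)$. Thus $\Pr'\{\text{success}\}\le n^{O(1)}\delta^{rd}$, and $-rd\log\delta\le nC+O(\sqrt n)$. ∎

### 4.4 Proof of Theorem 2

Let $\alpha$ satisfy Lemma 4(b), and put $m=\lfloor n^{2/3}/\log^3n\rfloor$. Discard the times with $|t-\tau|<12$, leaving $N\ge n-24$.

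On each side of $\tau$, form blocks moving outward. Starting at the nearest unused time $t$, take $\min\{m,\lfloor|t-\tau|/12\rfloor\}$ consecutive times, or all that remain. Apart from the last one on each side, every block shorter than $m$ increases the distance from $\tau$ by a factor of at least $25/24$. So there are at most $N/m+O(\log n)\le2N/m$ blocks.

By Lemma 4(b), these blocks form a schedule with $\Gamma=K_0\sqrt m\log^3n$. Since $\Gamma m\log m=O(n/\sqrt{\log n})$, Theorem 4 applies. With $\mathcal D=[0,1]^d$, its threshold is
$$\gamma=-d\log\delta+O(n^{1/3}\log^4n).$$
Choose $\delta$ so that $\gamma=NC+\sqrt{N\mathrm V}\,\Phi^{-1}(\varepsilon)-b$, with $b$ a large constant. If $\mathrm V>0$, the Berry–Esseen theorem shows that the error bound is at most $\varepsilon$. If $\mathrm V=0$, the bound is $Kn^{-2}$. This proves the lower bound. The general upper bound is part of Theorem 1.

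Now suppose the noise is measurement-independent and $\mathrm V>0$. Restrict any procedure to stationary targets on a grid of spacing $3\delta$, and fix a good seed. This gives a channel code with $\lfloor1/(3\delta)\rfloor^d$ messages and average error at most $\varepsilon$.

A binary-input channel of positive capacity has a unique optimal input law, so its dispersion is $\mathrm V$. By the converse for discrete memoryless channels of positive dispersion [13, Theorem 48], the logarithm of the number of messages is at most $nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)+O(\log n)$. This is the matching upper bound. ∎

### 4.5 Proof of Theorem 3

Fix $R'$ with $R<R'<C/d$, and a constant $m\ge K$ with $K(\log m)/m\le(C-dR')/3$. Let $N$ be the least multiple of $m$ exceeding $A\log n$, where $A$ is a large constant.

Cut the times at distance at least $\sqrt n$ from $\tau$ into blocks of length $m$, and group the blocks into stages of $N$ times. Only $O(\sqrt n)$ times are left unused. By Lemma 4(a), each stage is an $(N,m,\log4n)$-schedule. It meets the conditions of Theorem 4 when $A$ is large.

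Stage $j$ uses an independent seed, resolution $\delta_j=e^{-jNR'}$, and $\Delta=2\delta_{j-1}$. Its estimator takes for $\mathcal D$ the cube centered at the previous estimate, starting from the origin. The queries do not depend on $\mathcal D$, so the procedure is non-adaptive.

For large $A$, the threshold satisfies
$$\gamma\le NC-N(C-dR')/3+d\log2 .$$
Condition on any successful outcome of the earlier stages. By Theorem 4 and Hoeffding's inequality, the current stage fails with probability $O(n^{-2})$. So all stages succeed with probability $1-O(1/n)$. The final resolution is $e^{-(n-O(\sqrt n))R'}\le e^{-nR}$.

For the implementation, truncate each $\eta_{\mathcal B}$ to $n$ binary places in the labels and the words. Since $|\mu_t|\le n^{O(1)}$, the spare $1/(2Q)$ in (7) absorbs this change, and the analysis is unaffected. All hyperplanes in Step 1 then have rational coefficients of $O(n)$ bits.

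A query is specified by its frequency and $n^{O(1)}$ random bits, and membership is a table lookup. By (4), each stage has $n^{O(1)}$ hypotheses. Each hypothesis has $m^{O(N/m)}=n^{O(1)}$ words. The itineraries, and the words on each block, can be listed by enumerating the faces of the arrangements in Step 1, together with the linear constraints on their parameters. These arrangements have fixed dimension, so this takes polynomial time. ∎

## 5. Conclusion

Unknown polynomial motion does not reduce the rate at which non-adaptive queries can locate a target at a designated time. The factor of two for unknown velocity arises only when a second location is required.

Three questions remain open. First, Theorem 2 does not cover integer designated times, where the numbers $1/(t-\tau)$ satisfy exact integer relations; we do not know whether the gap to $nC$ is then $O(\sqrt n)$. Second, we do not know whether the rate $C/d$ can be reached by one deterministic sequence of queries that works for every motion. Third, it would be useful to identify the motion models beyond polynomials for which locating is cheaper than tracking.

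## References

[1] A. Rényi, "On a problem of information theory," *MTA Mat. Kut. Int. Közl. B*, vol. 6, pp. 505–516, 1961.

[2] S. M. Ulam, *Adventures of a Mathematician*, Univ. of California Press, 1991.

[3] B. Jedynak, P. I. Frazier and R. Sznitman, "Twenty questions with noise: Bayes optimal policies for entropy loss," *J. Appl. Probab.*, vol. 49, pp. 114–136, 2012.

[4] Y. Kaspi, O. Shayevitz and T. Javidi, "Searching with measurement dependent noise," *IEEE Trans. Inf. Theory*, vol. 64, pp. 2690–2705, 2018.

[5] L. Zhou and A. Hero, "Resolution limits for the noisy non-adaptive 20 questions problem," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[6] L. Zhou and A. Hero, "Resolution limits of 20 questions search strategies for moving targets," *IEEE ICASSP*, 2021, arXiv:2103.08097.

[7] L. Zhou and A. Hero, "Resolution limits of non-adaptive 20 questions search for a moving target," *IEEE Trans. Inf. Theory*, 2023, arXiv:2206.08884.

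[8] C. Sun, L. Zhou, J. Wang, W. Yuan, C. Jiang and A. Hero, "Resolution limits of non-adaptive 20 questions estimation for tracking multiple moving targets," arXiv:2507.02274, 2025.

[9] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017, arXiv:1509.04764.

[10] R. Con and I. Tamo, "Nonlinear repair of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022, arXiv:2104.01652.

[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2307–2359, 2010.

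[14] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, pp. 22–46, 1999.

[15] B. Ja. Levin, *Distribution of Zeros of Entire Functions*, revised ed., American Mathematical Society, 1980.
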